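# Piecewise Convexification of Order Four and Higher for Bilevel Programs with a Smooth Box-Constrained Follower

Claude

*Autonomous unpublished manuscript*

**Abstract** Piecewise convexification replaces the nonconvex, box-constrained follower of a bilevel program by finitely many convex followers. Li proved its convergence, without a rate, when the follower's solution map is lower semicontinuous. We remove this hypothesis and construct pieces of higher order. Suppose that the leader has $n$ variables in a compact set, the follower has $m$ variables, and the relaxations are solved globally. If the follower's objective is $C^4$ in the follower's variables, then $O(\varepsilon^{-m/4})$ convex followers, each with $m+1$ variables, give an $\varepsilon$-solution. If this objective is real analytic, an adaptive algorithm needs only $O(\varepsilon^{-\min\{n,m\}/4})$ of them, while $\alpha$BB pieces and discretization can need the square of this number. The follower's minimizers may be nonunique and degenerate. The same bounds hold for Li's single-level program with suitable boxes and zero convexification parameters, and the exponent $\min\{n,m\}/4$ cannot be lowered for programs of that form. For $C^r$ objectives, order $r$ is attained by semidefinite followers whose size is exponential in $m$.

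**Keywords** Bilevel programs · Equilibrium constraints · Global optimization · Piecewise convexification · Convergence order

**Mathematics Subject Classification** 90C26 · 90C33 · 90C22

## 1 Introduction

We study the optimistic bilevel program

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n:G(x)\le0\},\quad y\in\psi(x), \tag{1}$$

where $\psi(x)$ is the set of global solutions of

$$\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y:=[-1,1]^m. \tag{2}$$

Any other box reduces to $Y$ by an affine change of variables. Throughout, $F$, $G$, $f$ and $\nabla_yf$ are continuous. We write $\varphi(x)$ for the optimal value of (2), $\zeta$ and $S$ for the optimal value and solution set of (1), and $d:=\min\{n,m\}$.

Following Outrata [18], the condition $y\in\psi(x)$ can be written as $y\in Y$, $f(x,y)\le\varphi(x)$. Global methods relax this inequality. We call an upper semicontinuous function $u\ge\varphi$ on $X$ a *cut*. A finite set $\mathcal U$ of cuts defines the relaxation

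$$P(\mathcal U):\qquad \min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad f(x,y)\le u(x),\quad u\in\mathcal U. \tag{3}$$

In the spirit of [16], an *$\varepsilon$-solution* is a point of $X\times Y$ with $F(x,y)\le\zeta$ and $f(x,y)\le\varphi(x)+\varepsilon$.

Discretization methods use the point cuts $f(\cdot,w)$ with $w\in Y$ [6, 16, 17]. For Lipschitz data on compact sets, $O(\varepsilon^{-d})$ of them suffice; see [24, Theorems 5 and 6] and [11, Proposition 2.1]. For smooth data, the error of a suitable grid is quadratic in the mesh size [23]. Fast local convergence is known for semi-infinite programs with regular lower-level minimizers [21].

The Karush–Kuhn–Tucker (KKT) conditions do not characterize $\psi(x)$ when (2) is nonconvex. Building on the $\alpha$BB method [1] and its use in semi-infinite programming [10, 22], Li [14] (see also [15]) applies them piece by piece. For boxes $E_k=[\underline E_k,\overline E_k]\subseteq Y$ with centers $c_k$ and parameters $\rho_k\ge0$, this gives the program with equilibrium constraints

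$$\begin{aligned}
\min\ &F(x,y)\\
\text{s.t. }&x\in X,\quad y\in Y,\quad f(x,y)\le f(x,z_k),\\
&\nabla_yf(x,z_k)+\rho_k(z_k-c_k)-\lambda_k+\mu_k=0,\\
&0\le\lambda_k\perp z_k-\underline E_k\ge0,\quad 0\le\mu_k\perp\overline E_k-z_k\ge0,\quad k=1,\dots,N.
\end{aligned} \tag{4}$$

In [14] the boxes subdivide $Y$, and $\rho_k$ makes the $k$th piece convex. The main result there, Theorem 3.1, states that limits of solutions of (4) solve (1) as the mesh size tends to zero. It gives no rate, and it assumes that $\psi$ is lower semicontinuous, that $f$ is Lipschitz, and that a local uniformity condition holds. Lower semicontinuity already fails at the solution of Mirrlees' problem [14, Example 5.6].

A short argument removes these three hypotheses (Theorem 3.1). Our main concern is the number of pieces that an $\varepsilon$-solution requires. For compact $X$ and globally solved relaxations, we prove the following.

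1. If $f$ is $C^4$ in $y$, a convex follower that chooses its own convexification parameter has error of order four in the mesh size. So does (4) with $\rho_k=0$ on Chebyshev boxes (Propositions 3.1 and 3.2).
2. With either kind of piece, an adaptive algorithm needs $O(\varepsilon^{-m/4})$ pieces, and $O(\varepsilon^{-d/4})$ pieces if $f$ is real analytic (Theorem 4.1, our main theorem).
3. For analytic data, $\alpha$BB pieces and point cuts can need $\Omega(\varepsilon^{-d/2})$ pieces, however they are placed. No choice of boxes and parameters in (4) gives an exponent below $d/4$ for all polynomial problems (Examples 5.1 and 5.2).
4. If $f$ is $C^r$ in $y$, semidefinite followers of size exponential in $m$ attain order $r$. For analytic $f$ their error decays geometrically in $r$ (Proposition 3.3 and Theorem 3.2). Any order above four is NP-hard to attain, in the sense of Proposition 5.1.

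Nothing is assumed about $\psi$. The bounds count the pieces in (3), not the running time.

Several ingredients have precedents. Dym [9] obtains third-order bounds in global optimization by requiring accuracy only on boxes that contain a minimizer, where the Hessian is positive semidefinite. Ahmadi and Zhang [2] exploit the fact that a cubic polynomial is convex on a spectrahedron. A related complexity threshold for local minima appears in [3]. Kleniati and Adjiman [13] bound the follower's value through KKT points on subdomains. Papp [19] combines polynomial approximation with semidefinite programming for one-dimensional index sets. Our semidefinite follower adapts the perturbed gradient ideal of Jibetean and Laurent [12] and the chain of constraints in Ramana's dual [20]. Our counting argument follows Yomdin's approach to smooth functions [25]. To our knowledge, the fourth-order estimates and the resulting sharp exponent are new.

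Section 2 collects the tools. Section 3 constructs the pieces and analyzes the relaxations. Section 4 contains the algorithm and the main theorem, and Section 5 gives the lower bounds.

## 2 Preliminaries

### 2.1 Basic Properties of Definable Sets

"Definable" refers to the o-minimal structure $\mathbb R_{\rm an}$ [8]. It contains all semialgebraic sets, and the graph of the restriction to a compact box of any function that is analytic near that box. It is closed under finite Boolean operations, products and projections. We use two published results. The first is the cellular form of the Yomdin–Gromov lemma, for first derivatives and after scaling.

**Lemma 2.1** [5] *A bounded definable set $Z\subset\mathbb R^l$ is the union of the images of finitely many Lipschitz maps $\Phi:C_\Phi\to Z$ of the following kind. The domain $C_\Phi$ is a product of $l$ factors, each equal to $(0,1)$ or $\{0\}$. The $i$th component of $\Phi$ depends only on the first $i$ variables and is strictly increasing in the $i$th.*

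**Lemma 2.2** (Łojasiewicz inequality [4]) *Let $a,b\ge0$ be continuous definable functions on a compact set, with $a^{-1}(0)\subseteq b^{-1}(0)$. Then $b\le Ca^\vartheta$ for some $C,\vartheta>0$.*

### 2.2 The $\alpha$BB Method and the Order of a Rule

We write $|\cdot|$ for the Euclidean norm. For a box $E\subseteq Y$ with center $c_E$ and for $\rho\ge0$, put

$$u_{E,\rho}(x):=\max\Big\{f(x,z): z\text{ is a KKT point of }f(x,\cdot)+\tfrac\rho2|\cdot-c_E|^2\text{ on }E\Big\}.$$

The KKT points form a nonempty subset of $E$ and have closed graph in $x$, so $u_{E,\rho}$ is a cut. Eliminating $(z_k,\lambda_k,\mu_k)$ turns (4) into (3) with the cuts $u_{E_k,\rho_k}$. We call $u_{E,\rho}$ an *$\alpha$BB cut* if the regularized function is convex on $E$ for all $x\in X$. Point cuts are the case in which $E$ is a singleton.

The quantitative results use the following assumption, for a positive integer $r$.

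**Assumption 2.1** The set $X$ is nonempty and compact. The derivatives of $f$ with respect to $y$ up to order $r$ exist and are continuous near $X\times Y$.

We remove the boundary of $Y$ by the classical cosine substitution

$$g(x,\theta):=f(x,\cos\theta),\qquad\theta\in\mathbb R^m,$$

where the cosine acts componentwise. The minimum of $g(x,\cdot)$, over $\mathbb R^m$ or over $\Theta:=[0,\pi]^m$, is $\varphi(x)$. The symbols $\nabla g$ and $D^jg$ denote derivatives in $\theta$. By periodicity and compactness, some $M>0$ bounds the norm of the multilinear form $D^rg$ on $X\times\mathbb R^m$.

Below, $Q$ denotes a cube $c+[-h,h]^m$ with $c\in\Theta$ and $h>0$. We put

$$\delta:=\sqrt m\,h,\qquad\varphi_Q(x):=\min_{\theta\in Q}g(x,\theta).$$

The map $\arccos\circ\cos$ fixes $c$ and is nonexpansive in each coordinate. Hence $\cos Q=\cos(Q\cap\Theta)$, and this set is a box in $Y$.

**Definition 2.1** A *rule of order $r$* assigns a cut $u_Q$ to every cube $Q$ in such a way that, for one constant $A\ge1$,

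$$\varphi_Q\le u_Q\le\varphi+A\,(\varphi_Q-\varphi+h^r)\quad\text{on }X. \tag{5}$$

Thus a cut has to be accurate only when its cube contains a nearly optimal point.

**Remark 2.1** Suppose that $f(x,\cdot)+\frac\rho2|\cdot|^2$ is convex on $Y$ for all $x\in X$. Then KKT points of the pieces are minimizers, so $u_{\cos Q,\rho}\le\varphi_Q+\rho\delta^2/2$. The $\alpha$BB method is therefore a rule of order two.

## 3 Reformulation and Relaxation

### 3.1 Approximation Method

Both fourth-order rules rest on the next lemma. Part (a) is a standard inequality for nonnegative smooth functions.

**Lemma 3.1** *Let Assumption 2.1 hold with $r=4$. Fix $x\in X$ and put $\Delta(\theta):=g(x,\theta)-\varphi(x)$. Then for all $w,z\in\mathbb R^m$:*

*(a) $D^2g(x,w)\succeq-\sqrt{M\Delta(w)}\,I$.*

*(b) If $\langle\nabla g(x,z),w-z\rangle\ge0$, then $\Delta(z)\le2\Delta(w)+\frac M6|z-w|^4$.*

**Proof** (a) For a unit vector $v$ and $a>0$, Taylor's formula gives

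$$0\le\Delta(w+av)+\Delta(w-av)\le2\Delta(w)+a^2D^2g(x,w)[v,v]+\tfrac M{12}a^4.$$

Hence

$$-D^2g(x,w)[v,v]\le\inf_{a>0}\Big(\frac{2\Delta(w)}{a^2}+\frac{Ma^2}{12}\Big)\le\sqrt{M\Delta(w)}.$$

(b) Put $e(a):=\Delta(w+a(z-w))$. Then $e\ge0$ on $\mathbb R$ and $e'(1)\le0$. The divided difference of $e$ at the nodes $-1,0,1,1,2$ equals $e^{(4)}(\xi)/24$ for some $\xi$. Multiplied by 12, this identity reads

$$e(-1)-6e(0)+3e(1)-6e'(1)+2e(2)=\tfrac12e^{(4)}(\xi).$$

The terms $e(-1)$, $-6e'(1)$ and $2e(2)$ are nonnegative. Therefore $3e(1)\le6e(0)+\frac M2|z-w|^4$. □

An $\alpha$BB parameter must offset the negative curvature on the whole box. By part (a), little curvature needs to be offset at nearly optimal points. We therefore make the parameter a variable of the follower. Let

$$H(x,z):=D^2g(x,c)+D^3g(x,c)[z-c],$$

a symmetric matrix that is affine in $z$, and consider

$$\begin{aligned}
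\min_{z,t}\ &\Gamma(x,z,t):=g(x,z)+\frac{t+M\delta^2}2|z-c|^2+\frac{2t^2}M\\
\text{s.t. }&z\in Q,\quad t\ge0,\quad H(x,z)+tI\succeq0.
\end{aligned} \tag{6}$$

**Proposition 3.1** *Let Assumption 2.1 hold with $r=4$. For each $x\in X$, problem (6) is convex, is equivalent to its KKT conditions, and has a unique solution $(z_Q(x),t_Q(x))$. The functions $u_Q(x):=g(x,z_Q(x))$ form a rule of order four. More precisely,*

$$\varphi_Q\le u_Q\le\varphi+6(\varphi_Q-\varphi)+2M\delta^4.$$

**Proof** The feasible set is closed and convex. For $z\in Q$, Taylor's formula gives

$$\|D^2g(x,z)-H(x,z)\|\le M\delta^2/2. \tag{7}$$

So at a feasible point, the second derivative of $\Gamma(x,\cdot,\cdot)$ in a direction $(v,a)\ne0$ is at least

$$\frac{M\delta^2}2|v|^2-2\delta|a||v|+\frac{4a^2}M=\frac M2\Big(\delta|v|-\frac{2|a|}M\Big)^2+\frac{2a^2}M>0.$$

The objective is thus strictly convex and coercive on the feasible set, and the solution exists and is unique. The constraints are affine conic constraints, and $(c,t)$ is strictly feasible for large $t$. Hence the KKT conditions are necessary and sufficient.

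Let $w$ minimize $g(x,\cdot)$ on $Q$. Put $\Delta:=\varphi_Q(x)-\varphi(x)$ and $t:=\sqrt{M\Delta}+M\delta^2/2$. By Lemma 3.1(a) and (7), the point $(w,t)$ is feasible. Moreover,

$$\frac{t+M\delta^2}2\,\delta^2\le\frac\Delta4+M\delta^4,\qquad\frac{2t^2}M\le4\Delta+M\delta^4.$$

Since $g\le\Gamma$ on the feasible set,

$$\varphi_Q(x)\le u_Q(x)\le\Gamma(x,w,t)\le\varphi(x)+6\Delta+2M\delta^4.$$

It remains to check continuity. The bound on $\Gamma(x,w,t)$ shows that $t_Q$ is bounded on $X$. If $(z,t)$ is feasible at $x$, then $(z,t+\|H(x',z)-H(x,z)\|)$ is feasible at $x'$. So every limit of solutions as $x'\to x$ is optimal at $x$. By uniqueness, $z_Q$ is continuous. □

With this rule, (3) is again a program with equilibrium constraints, now with one $m\times m$ semidefinite complementarity condition per piece. The same order is available within (4) itself, if convexity of the pieces is given up.

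**Proposition 3.2** *Let Assumption 2.1 hold with $r=4$. The cuts $u_Q:=u_{\cos Q,0}$ form a rule of order four. More precisely,*

$$\varphi_Q\le u_Q\le\varphi+2(\varphi_Q-\varphi)+3M\delta^4.$$

**Proof** The lower bound is clear. Write a KKT point of $f(x,\cdot)$ on $\cos Q$ as $\cos z$ with $z\in Q\cap\Theta$, and choose $w\in Q\cap\Theta$ with $g(x,w)=\varphi_Q(x)$. The KKT conditions give

$$\partial_{y_i}f(x,\cos z)\,(\cos w_i-\cos z_i)\ge0,\qquad i=1,\dots,m.$$

On $[0,\pi]$ the cosine is strictly decreasing and the sine is nonnegative. Hence $-\partial_{y_i}f(x,\cos z)\sin z_i\,(w_i-z_i)\ge0$. Summation yields $\langle\nabla g(x,z),w-z\rangle\ge0$. Now apply Lemma 3.1(b) with $|z-w|\le2\delta$. □

For higher orders we need an exact convex description of the minimum of a polynomial. Let $U:=[-1,1]^m$, and let

$$p(v)=\gamma\sum_{i=1}^mv_i^r+(\text{terms of degree}<r)$$

with fixed $\gamma>0$. Put $q_0:=1$ and $q_i:=1-v_i^2$, and let $\mathcal I\subset\mathbb R[v]$ be the ideal generated by $q_i\partial_ip$, $1\le i\le m$.

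In a graded order these generators have the pairwise coprime leading monomials $v_i^{r+1}$, so they form a Gröbner basis [7]. The $K:=(r+1)^m$ monomials with all exponents at most $r$ are therefore a basis of $\mathbb R[v]/\mathcal I$, and $\mathcal I$ has finitely many complex zeros. Let $b$ be the vector of these monomials, let $J:=\lceil\log_2K\rceil$, and write $\equiv$ for congruence modulo $\mathcal I$. Consider the system

$$\begin{aligned}
&p-\alpha\equiv\sum_{i=0}^mq_i\,b^\top S_ib+\nu_0^\top b,\qquad S_0,\dots,S_m\succeq0,\\
&\nu_j^\top b\equiv b^\top W_jb,\quad W_j\succeq\nu_{j-1}\nu_{j-1}^\top\quad(1\le j\le J),\qquad\nu_J=0,
\end{aligned} \tag{8}$$

in $\alpha\in\mathbb R$, vectors $\nu_j\in\mathbb R^K$ and symmetric $K\times K$ matrices $S_i,W_j$.

After division by the generators, each congruence becomes $K$ linear equations whose coefficients are polynomials in the lower-order coefficients of $p$. By Schur complements, maximizing $\alpha$ subject to (8) is a semidefinite program.

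**Lemma 3.2** *For given $\alpha$, system (8) is solvable if and only if $\alpha\le\min_Up$.*

**Proof** Suppose that (8) holds. A minimizer $v$ of $p$ on $U$ is a zero of $\mathcal I$, so $(\nu_{j-1}^\top b(v))^2\le\nu_j^\top b(v)$ for every $j$. Downward induction from $\nu_J=0$ gives $\nu_0^\top b(v)=0$. The first congruence then yields $p(v)\ge\alpha$.

Conversely, let $\alpha\le\min_Up$. At each complex zero $\xi$ of $\mathcal I$ we choose numbers $a_0(\xi),\dots,a_m(\xi)$, at most one of them nonzero, with $p(\xi)-\alpha=\sum_iq_i(\xi)a_i(\xi)^2$.

- If $\xi$ is real and $p(\xi)\ge\alpha$, take $a_0(\xi)=\sqrt{p(\xi)-\alpha}$.
- If $\xi$ is real and $p(\xi)<\alpha$, then $\xi\notin U$, so $q_i(\xi)<0$ for some $i$. Take $a_i(\xi)=\sqrt{(p(\xi)-\alpha)/q_i(\xi)}$.
- At a pair of nonreal zeros $\xi,\bar\xi$, take for $a_0$ conjugate square roots of $p-\alpha$.

These data respect conjugation, so real polynomials $a_i$ interpolate them. We may reduce the $a_i$ modulo $\mathcal I$. The polynomial $e:=p-\alpha-\sum_iq_ia_i^2$ vanishes at all complex zeros of $\mathcal I$. By the Nullstellensatz it is nilpotent in the $K$-dimensional algebra $\mathbb R[v]/\mathcal I$, so $e^K\equiv0$.

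Let $S_i$ be the outer product of the coefficient vector of $a_i$ with itself. Define $\nu_j$ by $\nu_j^\top b\equiv e^{2^j}$, and put $W_j:=\nu_{j-1}\nu_{j-1}^\top$. Since $2^J\ge K$, this solves (8). □

**Proposition 3.3** *Let Assumption 2.1 hold. Let $T(x,\cdot)$ be the Taylor polynomial of degree $r-1$ of $g(x,\cdot)$ at $c$, and put*

$$\beta:=\frac{M\delta^r}{r!},\qquad p_x(v):=T(x,c+hv)+\beta\Big(2+\frac1m\sum_{i=1}^mv_i^r\Big).$$

*Let $u_Q(x)$ be the maximum of $\alpha$ subject to (8) with $p=p_x$. Then $\varphi_Q\le u_Q\le\varphi_Q+4\beta$, and these functions form a rule of order $r$. The constraint $f(x,y)\le u_Q(x)$ holds if and only if (8) is solvable with $\alpha=f(x,y)$.*

**Proof** The Taylor remainder on $Q$ is at most $\beta$ in absolute value. Hence $0\le p_x(v)-g(x,c+hv)\le4\beta$ for $v\in U$. By Lemma 3.2, $u_Q(x)=\min_Up_x$, which is continuous in $x$. The last assertion also follows from Lemma 3.2. □

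### 3.2 Perturbation Analysis of the Relaxations

Every feasible point of (1) is feasible for (3), so an optimal solution of (3) satisfies $F\le\zeta$. If $X$ is nonempty and compact, such a solution exists because cuts are upper semicontinuous.

**Lemma 3.3** *Let $X$ be nonempty and compact. If $\varepsilon_j\to0$, every accumulation point of a sequence of $\varepsilon_j$-solutions lies in $S$. If $F,G,f$ are real analytic, there are $C,\vartheta>0$ such that every $\varepsilon$-solution is within distance $C\varepsilon^\vartheta$ of $S$.*

**Proof** The function $a:=f-\varphi+\max\{F-\zeta,0\}$ is continuous and nonnegative on $X\times Y$. Its zero set is $S$, and $a\le\varepsilon$ at every $\varepsilon$-solution. This proves the first claim. For analytic data, $a$ and $\operatorname{dist}(\cdot,S)$ are definable, and Lemma 2.2 applies. □

The next theorem contains [14, Theorem 3.1] and does not need Assumption 2.1. Its proof is the usual outer approximation argument, as in [6].

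**Theorem 3.1** *Consider subdivisions of $Y$ into boxes whose maximal diameters tend to zero, with arbitrary parameters $\rho_k\ge0$. If $(x_j,y_j)$ is globally optimal for (4) on the $j$th subdivision, then every accumulation point of $(x_j,y_j)$ lies in $S$.*

**Proof** Pass to a subsequence converging to $(\bar x,\bar y)\in X\times Y$. Then $F(\bar x,\bar y)\le\zeta$. Fix $w\in Y$, and let $z^j$ be the follower's point of a box of the $j$th subdivision that contains $w$. We have $z^j\to w$ and $f(x_j,y_j)\le f(x_j,z^j)$. Hence $f(\bar x,\bar y)\le f(\bar x,w)$, and so $\bar y\in\psi(\bar x)$. □

Let $\mathcal Q_k$ be the subdivision of $\Theta$ into $k^m$ cubes of half side $h=\pi/(2k)$. Its image under the cosine is the Chebyshev subdivision of $Y$.

**Theorem 3.2** *Let $X$ be nonempty and compact.*

*(a) For a rule of order $r$ and $N=k^m$, every optimal solution of $P(\{u_Q:Q\in\mathcal Q_k\})$ is an $\varepsilon$-solution with $\varepsilon=A(\pi/2)^rN^{-r/m}$.*

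*(b) Let $f$ be real analytic near $X\times Y$. There are constants $k$ and $C$ such that, for every $r\ge2$, the rule of Proposition 3.3 on $\mathcal Q_k$, with a suitable $M$, gives a single-level problem in $O(r^{2m}\log r)$ variables whose optimal solutions are $C2^{-r}$-solutions. If $F$ and $G$ are also analytic, the distance of these solutions to $S$ decays geometrically in $r$.*

**Proof** (a) For each $x$, some $Q\in\mathcal Q_k$ has $\varphi_Q(x)=\varphi(x)$. By (5), $u_Q(x)\le\varphi(x)+Ah^r$.

(b) By Cauchy's estimates we may take $M=C_0\,r!\,R^r$, with $C_0$ and $R$ independent of $r$. Fix $k$ so that $R\delta\le1/2$. Then $4\beta\le4C_02^{-r}$, and we argue as in (a). Each system (8) has $O((m+\log K)K^2)$ variables. Lemma 3.3 gives the last claim. □

## 4 Algorithm and Convergence

When $n<m$, most cubes of $\mathcal Q_k$ may be unnecessary. The following algorithm adds one piece per iteration. We write $2Q$ for the cube with the center of $Q$ and twice its side.

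**Algorithm 4.1** Let a rule of order $r$ with constant $A$ and a tolerance $\varepsilon\in(0,1]$ be given. Let $k$ be the least positive integer for which $h=\pi/(2k)$ and $\tau:=Ah^r$ satisfy

$$A\big(6\tau+(2h)^r\big)\le\varepsilon/2. \tag{9}$$

Set $\mathcal U=\emptyset$ and $j=1$.

- **Step 1.** Compute a global solution $(x_j,y_j)$ of $P(\mathcal U)$.
- **Step 2.** For each $Q\in\mathcal Q_k$ compute a number $a_Q\in[\varphi_Q(x_j),u_Q(x_j)]$. Let $Q_j$ be any cube with the least $a_Q$, and call this value $a_j$.
- **Step 3.** If $f(x_j,y_j)\le a_j+\varepsilon/2$, return $(x_j,y_j)$. Otherwise add $u_{2Q_j}$ to $\mathcal U$, increase $j$ by one and go to Step 1.

**Remark 4.1** Step 2 consists of $k^m$ independent problems at the fixed point $x_j$. For Propositions 3.1 and 3.3 they are convex. For Proposition 3.2, the value of $f(x_j,\cdot)$ at any KKT point on $\cos Q$ can serve as $a_Q$.

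Let $w_j$ minimize $g(x_j,\cdot)$ on $Q_j$. These points are used only in the analysis.

**Lemma 4.1** *Every iteration $j$ satisfies*

$$\varphi(x_j)\le g(x_j,w_j)\le a_j\le\varphi(x_j)+\tau. \tag{10}$$

*If the algorithm does not stop at iteration $j$, then*

$$g(x_j,w)>\varphi(x_j)+6\tau\qquad\text{for all }i<j\text{ and }w\in2Q_i. \tag{11}$$

*In particular, (11) holds whenever $\|w-w_i\|_\infty\le h$.*

**Proof** Some cube of $\mathcal Q_k$ contains a global minimizer of $g(x_j,\cdot)$, so (5) gives (10). If (11) failed for some $i$ and $w$, then (5) and (9) would give

$$f(x_j,y_j)\le u_{2Q_i}(x_j)\le\varphi(x_j)+\varepsilon/2\le a_j+\varepsilon/2,$$

and the algorithm would stop. □

The next lemma converts this separation into a bound whose exponent does not involve $m$.

**Lemma 4.2** *Let $Z\subset\mathbb R^l\times\mathbb R^n\times\mathbb R^m$ be bounded and definable. There is a constant $C$ with the following property. Let $a\in\mathbb R^l$ and $\eta>0$, and let $(a,x_j,w_j)\in Z$ for $1\le j\le N$. Suppose that $\|w-w_i\|_\infty>\eta$ whenever $i<j$ and $(a,x_j,w)\in Z$. Then $N\le C(1+1/\eta)^n$.*

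**Proof** Take the maps of Lemma 2.1, with a common Lipschitz constant $L$ for the maximum norm. It suffices to count the points in the image of one map $\Phi$. Write them as

$$(a,x_j,w_j)=\Phi(\alpha_j,\xi_j,\omega_j).$$

The first $l$ components of $\Phi$ form an injective function of the first $l$ variables. Hence all $\alpha_j$ have a common value $\alpha$.

Let $i<j$. The domain of $\Phi$ is a product, so it contains $(\alpha,\xi_j,\omega_i)$. The first $l+n$ components of $\Phi$ do not depend on $\omega$. Therefore $\Phi(\alpha,\xi_j,\omega_i)=(a,x_j,w)$ for some $w$, and this point lies in $Z$. It follows that

$$\eta<\|w-w_i\|_\infty\le L\|\xi_j-\xi_i\|_\infty.$$

At most $(1+L/\eta)^n$ points of $[0,1]^n$ can be separated in this way. □

**Theorem 4.1** *Let $X$ be nonempty and compact, and run Algorithm 4.1 with a rule of order $r$. It stops and returns an $\varepsilon$-solution. As $\varepsilon\to0$, every accumulation point of the outputs solves (1). The number $N$ of pieces in the last relaxation satisfies:*

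*(a) $N\le C\varepsilon^{-m/r}$;*

*(b) $N\le C\varepsilon^{-\min\{n,m\}/r}$ if $f$ is real analytic near $X\times Y$;*

*(c) $N\le C\varepsilon^{-n/r-m/s}$ if $f$ is of class $C^s$ in $(x,y)$ near $X\times Y$, for an integer $s\ge r$.*

*The constants do not depend on $\varepsilon$, on $F$, or on how ties are broken. Under Assumption 2.1 with $r=4$, these conclusions hold with $r=4$ both for the convex followers (6) and for program (4) with boxes $\cos(2Q_j)$ and zero parameters.*

**Proof** By (9) and (10), a returned point satisfies $f-\varphi\le\tau+\varepsilon/2\le\varepsilon$. It also satisfies $F\le\zeta$, so it is an $\varepsilon$-solution. Lemma 3.3 gives the claim about accumulation points.

The choice of $k$ gives $h\le1$, $\tau\le1$ and $1/h\le C\varepsilon^{-1/r}$. Below we count the iterations at which the algorithm does not stop.

(a) If $Q_i=Q_j$ with $i<j$, then $w_j\in2Q_i$, and (10) contradicts (11). Hence the algorithm stops, and $N\le k^m$.

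(b) Choose a finite union $X'\supseteq X$ of compact boxes such that $f$ is analytic near $X'\times Y$. The set

$$Z:=\{(a,x,w)\in[0,1]\times X'\times\Theta:\ g(x,w)\le\varphi(x)+a\}$$

is bounded, definable and independent of $\varepsilon$. By Lemma 4.1, the points $(\tau,x_j,w_j)$ satisfy the hypothesis of Lemma 4.2 with $\eta=h$. Thus $N\le Ch^{-n}$. Together with (a), this proves (b).

(c) Cover $X\times\Theta$ by $O(\ell^{-n-m})$ grid cubes $B=B'\times B''$ of side $\ell:=c_0h^{r/s}$. Choose the constant $c_0\in(0,1]$ so small that these cubes lie in a fixed compact set near which $g$ is $C^s$, and that on each of them the Taylor polynomial $p$ of $g$ of degree $s-1$ in $(x,\theta)$ satisfies $|g-p|\le\tau$.

Fix one such cube. For $x\in B'$ put

$$\Omega(x):=\Big\{w\in B'':p(x,w)\le\min_{B''}p(x,\cdot)+3\tau\Big\}.$$

Let $(x_j,w_j)\in B$. By (10),

$$\varphi(x_j)-\tau\le\min_{B''}p(x_j,\cdot)\le p(x_j,w_j)\le\varphi(x_j)+2\tau.$$

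Hence $w_j\in\Omega(x_j)$, and every $w\in\Omega(x_j)$ satisfies $g(x_j,w)\le\varphi(x_j)+6\tau$. By (11), every such $w$ has $\|w-w_i\|_\infty>h$ for all $i<j$.

Rescale $B$ to the unit cube. The coefficients of the rescaled polynomial lie in a fixed box, independent of $B$ and $\varepsilon$. With these coefficients and $\tau\in[0,1]$ as the parameter $a$, the rescaled graph of $\Omega$ is a fiber of one fixed bounded semialgebraic set. Lemma 4.2, with $\eta=h/\ell$, shows that at most $C(1+\ell/h)^n$ iterations have $(x_j,w_j)\in B$. Since $\ell\ge c_0h$,

$$N\le C\ell^{-n-m}(\ell/h)^n=C\ell^{-m}h^{-n}\le C'\varepsilon^{-m/s-n/r}.$$

The last assertion of the theorem follows from Propositions 3.1 and 3.2. □

**Remark 4.2** If $f$ is $C^\infty$, parts (a) and (c) give $N=O(\varepsilon^{-\gamma-d/4})$ for both fourth-order rules and every $\gamma>0$.

## 5 Examples and Lower Bounds

In both examples $F=-f$ and $\varphi\equiv0$, so $\zeta=0$. Suppose that at some $x\in X$ all cuts are at least $e$, where $e$ is a value of $f(x,\cdot)$. Then every optimal solution of (3) has $f-\varphi\ge e$, and the optimal value of (3) is at most $\zeta-e$. In this case we say that the relaxation has error at least $e$.

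**Example 5.1** Let $X=[0,1]^n$ and $f(x,y)=\sum_{i=1}^d\sin^2\pi(y_i-x_i)$. *Every relaxation with $N\ge1$ $\alpha$BB cuts or point cuts has error at least $N^{-2/d}/9$.*

**Proof** Write $\|a\|_{\mathbb Z}$ for the distance from $a$ to the integers. Let $z$ be a KKT point of an $\alpha$BB piece on a box with center $c$, and let $i\le d$. If the $i$th side is a point, then $z_i=c_i$. Otherwise, convexity for all $x$ forces $\rho\ge2\pi^2$, and the KKT conditions give

$$\rho|z_i-c_i|\le|\partial_{y_i}f(x,z)|\le2\pi^2\|z_i-x_i\|_{\mathbb Z}.$$

In both cases,

$$\|c_i-x_i\|_{\mathbb Z}\le2\|z_i-x_i\|_{\mathbb Z}\le|\sin\pi(z_i-x_i)|.$$

For each center, the points $x\in X$ with $\max_{i\le d}\|c_i-x_i\|_{\mathbb Z}\le N^{-1/d}/3$ have measure $(2/3)^d/N$. So some $x$ lies in none of these $N$ sets, and there every cut exceeds $N^{-2/d}/9$. The function $f(x,\cdot)$ takes all values in $[0,d]$. □

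On this problem the method of [14] needs $\Omega(\varepsilon^{-d/2})$ pieces under every splitting strategy, whereas Algorithm 4.1 with a fourth-order rule needs $O(\varepsilon^{-d/4})$.

**Example 5.2** Let $\kappa\ge2$ be an integer, $X=[0,\frac12]^n$, and

$$f(x,y)=\sum_{i=1}^d\big((y_i-x_i)^2-x_1^{2\kappa}\big)^2.$$

*There is $c_\kappa>0$ such that (4), with any $N\ge1$ boxes and any parameters $\rho_k\ge0$, has error at least $c_\kappa N^{-4/(d-1/\kappa)}$.*

**Proof** For each box, mark the at most $3^d$ points of $\mathbb R^d$ whose $i$th coordinate, for every $i\le d$, is an endpoint or the midpoint of the $i$th side. The points within maximum-norm distance $5(2\eta)^\kappa$ of a marked point have volume at most $N\,30^d(2\eta)^{\kappa d}$.

Take $\eta=c_0N^{-1/(\kappa d-1)}$ with a small constant $c_0\le1/4$. This volume is then less than that of $[\eta,2\eta]\times[0,\frac12]^{d-1}$. So there is $x\in X$ with $\sigma:=x_1^\kappa\ge\eta^\kappa$ such that every box has a side $i\le d$ whose endpoints and midpoint are all farther than $5\sigma$ from $x_i$.

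Fix a box and such an $i$. The KKT conditions separate by coordinates. Substitute $y_i=x_i+\sigma v$ and divide by $\sigma^4$. The $i$th problem becomes the minimization of

$$(v^2-1)^2+\tfrac{\rho'}2(v-c')^2,\qquad\rho'\ge0,\quad|c'|>5,$$

over an interval that either contains $[-5,5]$ or is disjoint from it. We claim that it has a KKT point with $(v^2-1)^2\ge1/25$.

This is clear in the disjoint case. In the other case, assume by symmetry that $c'<-5$. The derivative is $\Psi(v)=4v(v^2-1)+L(v)$, where $L(v):=\rho'(v-c')$.

- If $L(1/2)\le3/2$, then $\Psi(0)\ge0\ge\Psi(1/2)$. So $\Psi$ has a zero in $[0,1/2]$.
- If $L(1/2)>3/2$, then $L(-1.1)\ge\frac{3.9}{5.5}L(1/2)>1$, and so $\Psi(-1.1)>1-0.924>0$. A minimizer over the part of the interval with $v\le-1.1$ therefore has $v<-1.1$, and it is a KKT point for the whole interval.

This proves the claim. Completing the point by arbitrary KKT points in the other coordinates shows that every cut is at least $\sigma^4/25\ge\eta^{4\kappa}/25$ at $x$. The function $f(x,\cdot)$ takes all values in $[0,\sigma^4]$. □

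Since $\kappa$ is arbitrary, the exponent $d/4$ in Theorem 4.1(b) is the best possible for programs of the form (4), even for polynomial data.

Proposition 3.3 passes order four, but with matrices of size $(r+1)^m$. A standard reduction shows that some superpolynomial cost is unavoidable unless P = NP.

**Proposition 5.1** *Fix $\gamma>0$ and a polynomial $P$. Consider inputs consisting of a quartic polynomial $f(y)$ with rational coefficients in $[-1,1]$ and a rational $h\in(0,1]$ such that $[-h,h]^m$ contains a minimizer of $f$ on $Y$. Suppose that a polynomial-time algorithm returns, for every such input, a number $u$ with*

$$\min_Yf\le u\le\min_Yf+2^{P(m)}h^{4+\gamma}.$$

*Then P = NP.*

**Proof** Let positive integers $a_1,\dots,a_m$ with sum $\Sigma$ be an instance of PARTITION. Put

$$q(v):=\sum_{i=1}^m(v_i^2-1)^2+\langle a,v\rangle^2/\Sigma^2.$$

Since $q(1,\dots,1)=1$, all minimizers of $q$ on $\mathbb R^m$ lie in $[-2,2]^m$. If a partition exists, then $\min q=0$. Otherwise, let $e\in\{\pm1\}^m$ be nearest to $v$. Then $|v_i-e_i|\le|v_i^2-1|\le\sqrt{q(v)}$, and hence

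$$1/\Sigma\le|\langle a,e\rangle|/\Sigma\le2\sqrt{q(v)}.$$

So $\min q\ge1/(4\Sigma^2)$ in this case.

Choose $\eta=2^{-j}\le1/(2m)$ with $2^{P(m)}(2\eta)^{4+\gamma}<\eta^4/(4\Sigma^2)$. This is possible with $j$ polynomial in the input length. Then $f(y):=\eta^4q(y/\eta)$ and $h:=2\eta$ form an admissible input. A partition exists if and only if $u<\eta^4/(4\Sigma^2)$. □

## 6 Conclusions

For a box-constrained follower, globally solved piecewise convexifications converge without any continuity of the follower's solution map. For compact $X$ and $f$ of class $C^4$ in $y$, the order can be raised from two to four with one additional variable and one matrix inequality per follower. For analytic $f$, the adaptive algorithm needs $O(\varepsilon^{-\min\{n,m\}/4})$ pieces, and this exponent is optimal for programs of the form (4).

The relaxations remain nonconvex, Step 2 inspects the whole grid, and we have not tested the method numerically. We do not know whether Theorem 4.1(c) is sharp for finite $s$, or whether order four persists when the follower's constraints depend on $x$.
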